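\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cen}{\mathsf c}
\newcommand{\rad}{\mathsf r}
\newcommand{\eb}{\overline{e}_d}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Spatiotemporal Tube Invariance\\ for Differential-Drive Robots under Two Design Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the closed-form controller of Das, Basu, Verginis and Jagtap keeps a differential-drive robot with bounded disturbances inside a circular spatiotemporal tube (STT). The proof compares the two terms of the commanded speed and checks one sign in each case. The original theorem, read as a claim about all design parameters, is false: the input can blow up in finite time without any disturbance. We prove it for every initial state at which the control law is defined, under two inequalities on the design, and show that it fails if either inequality is strictly reversed. For any initial position in the interior of the tube and any heading, the activation function and the funnels can be chosen so that the guarantee holds for all positive gains.
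\end{abstract}

\section{Introduction}

A differential-drive robot can drive and turn, but it cannot move sideways. This matters in a Temporal Reach-Avoid-Stay (T-RAS) task, where the robot must meet a deadline and avoid moving obstacles while unknown disturbances push it in any direction.

Symbolic control \cite{tabuada} and control barrier functions \cite{ames} treat such tasks through a finite abstraction or an online optimization. Funnel control \cite{irs} and prescribed performance control \cite{br} use instead a gain that diverges as an error nears its bound. Funnels have been combined with motion planning for fully actuated systems \cite{kdf} and for surface vessels \cite{vessel}, and spatiotemporal tubes \cite{stt} encode a whole reach-avoid task as one moving constraint.

Das, Basu, Verginis and Jagtap \cite{das} brought STTs to differential-drive robots. Their main result, \cite[Theorem~4.1]{das}, states that an explicit feedback with gains $k_d,k_\theta>0$ keeps the robot in the tube for all time. Their proof, the only one we know, estimates a sum of squared logarithmic errors. To absorb a cross term it imposes a lower bound on $k_\theta/k_d$ that is not in the statement. It also sets aside the region near the tube centre, where an activation function switches the orientation feedback off, because that region lies inside the tube. However, solutions can cease to exist there, so the statement needs a correction.

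This paper makes two contributions. The first is a short proof for the unchanged controller (Theorem~\ref{thm:main}). The commanded speed is a difference of two terms. If the first dominates, the normalized distance error decreases. Otherwise the normalized orientation error decreases. No cross term arises, and the same two checks cover the activation region. We assume that the law is defined at the initial state and that the design satisfies two inequalities (Assumption~\ref{as}). In the region analysed in \cite{das}, both hold automatically for all positive gains. With a suitable activation function and funnels they hold everywhere, again for all positive gains (Corollary~\ref{cor}). The second contribution, which the proof does not use, is that strictly reversing either inequality makes the conclusion false (Section~\ref{sec:cases}).

The controller, the error kinematics and the continuation scheme are those of \cite{das}. Checking signs near the boundary is standard in funnel control; see \cite{survey,mishra}. Taking a maximum of two scaled functions for a coupled system comes from small-gain theory \cite{jmw}. What we add is the particular maximum \eqref{eq:W}, the two design conditions and the counterexamples. No result of \cite{das} is used.

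\section{Preliminaries and Problem Formulation}

\subsection{Notation}
The closed disc with centre $\cen$ and radius $\rad$ is $\mathbb B(\cen,\rad)$. We write $C$ for positive constants that may change between occurrences, and $O(1)$ for terms bounded by such a constant. These constants may depend on the design, the tube, the disturbance bound and a finite time horizon, but not on the distance to the funnel boundary.

\subsection{System Definition}
The state is $\xi=(x,\theta)$, with position $x\in\R^2$ and heading $\theta$. The input is $u=(v,\omega)$, and
\begin{equation}\label{eq:sys}
\dot\xi=f(\xi,u)+d(\xi,t),\qquad f(\xi,u)=(v\cos\theta,\ v\sin\theta,\ \omega).
\end{equation}
The unknown disturbance $d$ is measurable in $t$, locally Lipschitz in $\xi$, and bounded whenever $(t,x)$ ranges over a bounded set. This includes the uniformly bounded disturbances used in the proof in \cite{das}.

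\subsection{System Specification}
Fix a workspace $\mathbf X$, an unsafe set $\mathbf U(t)$, a start set $\mathbf S$, a target $\mathbf T$ and a deadline $t_c>0$.

\begin{definition}[T-RAS task \cite{das}]
A trajectory with $x(0)\in\mathbf S$ fulfils the task if it visits $\mathbf T$ by time $t_c$ and $x(t)\in\mathbf X\setminus\mathbf U(t)$ throughout $[0,t_c]$.
\end{definition}

\begin{problem}
Decide when the controller of \cite{das} produces, for every such disturbance, trajectories that exist for all time and fulfil the task.
\end{problem}

\section{Spatiotemporal Tube (STT)}

\begin{definition}[STT \cite{das}]
An STT is a family of discs $\Gamma(t)=\mathbb B(\cen(t),\rad(t))$, $t\ge0$, with $\cen$ and $\rad>0$ of class $C^1$, such that $\Gamma(0)\subseteq\mathbf S$, $\Gamma(t_c)\subseteq\mathbf T$ and $\Gamma(t)\subseteq\mathbf X\setminus\mathbf U(t)$ on $[0,t_c]$.
\end{definition}

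A trajectory with $x(t)\in\Gamma(t)$ on $[0,t_c]$ therefore fulfils the task. From now on $\Gamma$ is any STT, for example one produced by the sampling procedure of \cite[Section~3]{das}.

\section{Controller Analysis}

We first recall the controller. Its design parameters are numbers $\eb,\Delta\in(0,1)$, a smooth activation function $\Psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1-\Delta]$ and to $1$ on $[1,\infty)$, and two funnels
\[
\rho_i(t)=(\rho_{i,0}-\rho_{i,\infty})e^{-l_it}+\rho_{i,\infty},\qquad 0<\rho_{i,\infty}<\rho_{i,0}<1,\quad l_i\ge0,\quad i\in\{d,\theta\}.
\]
Write $\cen-x=R(\cos\psi,\sin\psi)$ with $R\ge0$, so that the arctangent in \cite{das} is read as the four-quadrant angle. Let $\beta\in[-\pi,\pi]$ represent $\psi-\theta$ modulo $2\pi$, with either endpoint allowed and with $\beta=0$ if $R=0$. Put
\[
\gamma=|\beta|,\qquad e_d=\frac R\rad,\qquad s=\frac{e_d}{\eb},\qquad a=\frac{e_d}{\rho_d},\qquad b=\frac{2\Psi\gamma}{\pi\rho_\theta}.
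\]
Here and below, $\Psi$ and $\Psi'$ are evaluated at $s$. The control law of \cite{das} is
\begin{equation}\label{eq:law}
v=k_d(A\cos\gamma-B\sin\gamma),\qquad \omega=k_\theta B\sgn\beta,
\end{equation}
where
\[
A=\frac{F(a)}{\rho_d\rad},\qquad B=\frac{2F(b)}{\pi\rho_\theta R},\qquad F(z)=\frac{2}{1-z^2}\log\frac{1+z}{1-z},
\]
and $B=0$ for $s\le1-\Delta$. In the notation of \cite{das}, $a=\hat e_d$, $b=|\hat e_\theta|$, $A=\varepsilon_d\alpha_d$ and $B=|\varepsilon_\theta|\alpha_\theta$.

The law is defined only on $\D=\{(t,\xi):a<1,\ b<1\}$. An initial state is \emph{admissible} if $(0,\xi(0))\in\D$. A \emph{solution} is a locally absolutely continuous curve with graph in $\D$ that satisfies \eqref{eq:sys} and \eqref{eq:law} almost everywhere. A local solution starts at every point of $\D$. This is Carath\'eodory's theorem, except where $\omega$ jumps at $\gamma=\pi$, a case treated in the Appendix. By Zorn's lemma, every solution has a maximal extension.

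Along a solution, almost everywhere on $\{R>0\}$, we have $\dot\gamma=(\dot\psi-\dot\theta)\sgn\beta$. So \eqref{eq:sys} in polar coordinates reads
\begin{equation}\label{eq:polar}
\dot R=-v\cos\gamma+O(1),\qquad R\dot\gamma=v\sin\gamma-k_\theta RB+O(1).
\end{equation}
The chain rule then gives
\begin{align}
\rho_d\rad\,\dot a&=-v\cos\gamma+O(1),\label{eq:a}\\
\tfrac\pi2\rho_\theta R\,\dot b&=mv-k_\theta R\Psi B+O(1),\qquad m:=\Psi\sin\gamma-s\Psi'\gamma\cos\gamma.\label{eq:b}
\end{align}
After substituting \eqref{eq:law}, the coefficient of $B$ in \eqref{eq:b} is $-g$, where
\[
g:=k_\theta R\Psi+k_d\,m\sin\gamma .
\]
The quantities $a,b,m,g$ are continuous functions on the closed set
\[
\K=\{(t,R,\gamma)\in[0,\infty)^2\times[0,\pi]:a\le1,\ b\le1\}.
\]

\begin{assumption}\label{as}
On $\K$: \textup{(A1)} $\cos\gamma>0$ wherever $a=1$, and \textup{(A2)} $g>0$ wherever $b=1$.
\end{assumption}

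Both inequalities hold automatically where $e_d\ge\eb$. Indeed $\Psi=1$ and $\Psi'=0$ there, so $\gamma\le\pi\rho_\theta/2<\pi/2$ and $g=k_\theta R+k_d\sin^2\gamma>0$.

\begin{theorem}\label{thm:main}
Let $k_d,k_\theta>0$, and let $\xi$ be a maximal solution, defined on $[0,\tau)$, from an admissible initial state.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as}, $\tau=\infty$ and $x(t)\in\Gamma(t)$ for all $t\ge0$. Hence the T-RAS task is fulfilled.
\item[(ii)] Without Assumption~\ref{as}, $x(t)\in\Gamma(t)$ on $[0,\tau)$, and $\tau$ can be finite only if $e_d<\eb$ at times arbitrarily close to $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\D$ we have $e_d<\rho_d<1$, so $x(t)\in\Gamma(t)$ on $[0,\tau)$. Suppose that $\tau<\infty$, and that either Assumption~\ref{as} holds or $e_d\ge\eb$ near $\tau$. Then on some interval $[t_0,\tau)$ the point $(t,R,\gamma)$ stays in a compact subset of $\K$ on which (A1) and (A2) hold. Note that $b=1$ forces $R\Psi>0$. By compactness there is $\kappa>0$ such that, on this subset,
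\begin{equation}\label{eq:kappa}
a\ge1-\kappa\ \Longrightarrow\ \cos\gamma\ge\kappa,\qquad\quad
b\ge1-\kappa\ \Longrightarrow\ g\ge\kappa\ \text{ and }\ k_\theta R\Psi\ge2\kappa .
\end{equation}
Choose $\eta\in(0,1)$ with $k_d\eta|m|\le\kappa$ on the same subset, and set
\begin{equation}\label{eq:W}
W=\max\{A\cos\gamma,\ B(\sin\gamma+\eta)\}.
\end{equation}
By the first implication in \eqref{eq:kappa}, $A\cos\gamma\ge-C$ and $A+B\le C(1+W)$.

\medskip\noindent\textbf{Step 1: The dominant error decreases when $W$ is large.}

\smallskip\noindent\emph{Case 1: $W=A\cos\gamma$.} Then $a$ is near $1$, so $\cos\gamma\ge\kappa$. Also $B\sin\gamma\le W/(1+\eta)$, so $v\ge k_d\eta W/(1+\eta)$. By \eqref{eq:a}, $\dot a\le-W/C$.

\smallskip\noindent\emph{Case 2: $W=B(\sin\gamma+\eta)$.} Then $B\ge W/2$, so $b$ is near $1$, and
\[
-k_dB\sin\gamma-C\ \le\ v\ \le\ k_d\eta B .
\]
The expression $mv-k_\theta R\Psi B$ is affine in $v$. It equals $-gB+O(1)$ at the left endpoint and is at most $\kappa B-2\kappa B$ at the right one. Hence it is at most $-\kappa B+C$. By \eqref{eq:b}, $\dot b\le-W/C$.

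\medskip\noindent\textbf{Step 2: $W$ is bounded.}
Along the solution $W$ is continuous, and it is locally Lipschitz where it is positive. At almost every such time, $\dot W$ is the derivative of an entry attaining the maximum. That entry has the form $\mu F(z)$, with
\[
(z,\mu)=\Big(a,\ \frac{\cos\gamma}{\rho_d\rad}\Big)\qquad\text{or}\qquad (z,\mu)=\Big(b,\ \frac{2(\sin\gamma+\eta)}{\pi\rho_\theta R}\Big).
\]
For large $W$, both $\mu$ and $R$ are bounded away from $0$, so \eqref{eq:polar} gives $|\dot\mu|/\mu\le CW$. Since $F'/F\ge2z/(1-z^2)$, Step~1 yields
\[
\frac{\dot W}{W}=\frac{\dot\mu}{\mu}+\frac{F'(z)}{F(z)}\,\dot z\ \le\ \Big(C-\frac1C\cdot\frac{2z}{1-z^2}\Big)W .
\]
As $W\to\infty$ we have $z\to1$, so the right side is negative once $W$ exceeds some constant $M$. Thus $W\le\max\{W(t_0),M\}$ on $[t_0,\tau)$.

\medskip\noindent\textbf{Step 3: Continuation.}
Now $A$ and $B$ are bounded. So $a$ and $b$ stay away from $1$, and $\dot\xi$ is bounded. Therefore $(t,\xi(t))$ converges to a point of $\D$ as $t\to\tau$. A local solution from that point extends $\xi$, which contradicts maximality.
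\end{proof}

The next statement gives explicit designs. Its last part recovers the guarantee for all positive gains by fixing parameters that \cite{das} leaves free.

\begin{corollary}\label{cor}
Let $\eb\le\rho_{d,\infty}$ and let $\Psi$ be nondecreasing. Then Assumption~\ref{as} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $s\Psi'\le\Psi$ wherever $\Psi>\rho_{\theta,\infty}$, and $k_d,k_\theta>0$ are arbitrary;
\item[(b)] $k_\theta\,\eb\,\rad(t)\rho_\theta(t)\ge k_d\max\Psi'$ for all $t\ge0$.
\end{enumerate}
For every $e_0\in(0,1)$ there is a design of type \textup{(a)} for which all initial states with $e_d(0)\le e_0$ are admissible. From these states the robot stays in the tube for all time, for every STT, heading and disturbance as above and all $k_d,k_\theta>0$.
\end{corollary}

\begin{proof}
If $a=1$, then $e_d\ge\eb$, which gives (A1). Let $b=1$. If $\gamma\ge\pi/2$, then $m\ge0$ and $g>0$. Otherwise $\Psi>\rho_\theta$, and $\gamma\cos\gamma\le\sin\gamma$ gives
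\[
g\ \ge\ k_\theta\,s\,\eb\,\rad\,\Psi+k_d(\Psi-s\Psi')\sin^2\gamma .
\]
This is positive under (a) and under (b).

Given $e_0$, choose $\eb$ and $\Delta$ with $(1-\Delta)\eb\ge e_0$. Then choose funnels with $\rho_{d,\infty}\ge\eb$ and $\rho_{\theta,\infty}>1-\Delta$. Now $e_d(0)\le e_0$ implies $a<1$ and $b=0$. Round the corner of $\min\{\lambda s,1\}$, with $\lambda>1$ close to $1$, to obtain a smooth concave $h$ with $h(0)=0$, $h(1-\Delta)<\rho_{\theta,\infty}$ and $h=1$ on $[1,\infty)$. Concavity gives $sh'\le h$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1-\Delta]$ and to $1$ wherever $h\ge\rho_{\theta,\infty}$. Then $\Psi=\chi h$ satisfies (a).
\end{proof}

\begin{remark}
The proof also gives time-independent bounds. Suppose that $d$, $\dot\cen$, $\rad$, $1/\rad$ and $\dot\rad$ are bounded. The functions $a,b,m,g$ depend on time only through $(\rad,\rho_d,\rho_\theta)$. Suppose that (A1) and (A2) hold on the closure of the range of this triple, as they do in Corollary~\ref{cor}. Then $\kappa$, $\eta$ and $M$ do not depend on the horizon. So $u$ is bounded on $[0,\infty)$, and $a,b$ stay uniformly below $1$.
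\end{remark}

\section{Case Studies}\label{sec:cases}

This section explains why \cite[Theorem~4.1]{das} cannot be proved for arbitrary designs. Admissibility is clearly needed, since otherwise the law is undefined at $t=0$. We turn to Assumption~\ref{as}.

\subsection{Designs That Reverse One of the Inequalities}

\begin{proposition}\label{prop}
Suppose that $\K$ contains a point with $a=1$ and $\cos\gamma<0$, or a point with $b=1$ and $g<0$. Then, for some admissible initial state and some bounded piecewise continuous disturbance $d(t)$, a maximal solution has $\tau<\infty$. If a point of the second kind occurs at $t=0$, one can take $d\equiv0$ and make $\tau$ arbitrarily small.
\end{proposition}

\begin{proof}
A $C^1$ curve in $\D$ along which $\dot\xi$ and $u$ are bounded is a solution for the bounded disturbance $d(t)=\dot\xi(t)-f(\xi(t),u(t))$. We use this up to the time $t_0$ of the given point, and set $d=0$ afterwards.

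In the first case, $\Psi(\rho_d/\eb)<\rho_\theta$ at $t_0$, and by continuity we may assume $t_0>0$. On $[0,t_0)$ take $\theta=0$, $\psi=\pi/2$ and $e_d(t)=\rho_d(t_0)-\delta(t_0-t)$, with $\delta>0$ small. The funnels are nonincreasing, so $a<1$ and $b$ stays away from $1$. Thus $u=(-k_dB,k_\theta B)$ is bounded, while $a\to1$ as $t\to t_0$.

In the second case, call the point $p=(t_0,R_0,\gamma_0)$. From $b=1$ and $g<0$ we get $R_0>0$ and $0<\gamma_0<\pi$. By moving $p$ along $\{b=1\}$ to a slightly smaller $R$, we may assume $a<1$. In a small ball around $p$, the term $A$ is bounded and $B$ is as large as we wish. With $d=0$, equations \eqref{eq:b} and \eqref{eq:polar} give there
\[
\dot b\ge B/C,\qquad \Big\|\frac{d}{dt}(t,R,\gamma)\Big\|\le CB .
\]
Start at $(t_0,R_0,\gamma_0-\delta)$, where $1-b=\delta/\gamma_0$. Since $b<1$ along the solution, the path of $(t,R,\gamma)$ has length at most $C\delta$ while it is in the ball. For small $\delta$ it therefore never leaves the ball, and $\tau\le t_0+C\delta$. If $t_0>0$, reach this starting state along the curve with constant $e_d$, $\psi$ and $\theta$ on $[0,t_0]$. That curve lies in $\D$ because the funnels are nonincreasing.
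\end{proof}

\subsection{Blow-Up Without Disturbance}

Take any STT with $\rad\equiv1$, and let
\[
d\equiv0,\qquad \eb=\tfrac12\le\rho_{d,\infty},\qquad \rho_{\theta,0}=\tfrac13,\qquad \Delta=\tfrac1{25},\qquad k_d=1,\qquad k_\theta=3 .
\]
These gains satisfy the condition $k_\theta>k_d/(\eb\,\rad_{\min})$ imposed in the proof in \cite{das}. Let $\Psi$ be any activation function for this $\Delta$. Apply the mean value theorem between $1$ and the last point where $\Psi=\frac12$. This gives $s\in(\frac{24}{25},1)$ with $\Psi\ge\frac12$ and $s\Psi'\ge12$. At $t=0$ and $\gamma=\pi/(6\Psi)\in[\frac\pi6,\frac\pi3]$ we have $a<1$, $b=1$ and
\[
g=3R\Psi+\Psi\sin^2\gamma-s\Psi'\gamma\sin\gamma\cos\gamma\ \le\ \frac32+\frac34-12\cdot\frac\pi6\cdot\frac{\sqrt3}{4}\ <\ 0 .
\]
Proposition~\ref{prop} now gives solutions that end before $t_c$. Along them $b$ increases to $1$, so $|\omega|\to\infty$. The robot is still inside the tube at that moment, but the closed loop has no continuation.

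\section{Conclusion and Future Work}

For admissible initial states and under Assumption~\ref{as}, the T-RAS guarantee of \cite{das} follows from two sign checks and one logarithmic derivative. A suitable activation function and funnels make it valid for all positive gains, and strictly reversing either inequality of the assumption makes it false. We have not classified the borderline designs in which (A1) or (A2) fails only through equality.

\appendix
\section{Local Solutions}

Carath\'eodory's theorem gives a local solution of a differential equation whose right side is locally bounded, measurable in time and continuous in the state. The law \eqref{eq:law} is continuous on $\D$ except where $\gamma=\pi$; in particular, it tends to $0$ as $R\to0$. The jump at $\gamma=\pi$ is not discussed in \cite{das}. We handle it with the convexity argument of Bressan, Cellina and Colombo \cite{bcc}.

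Near a point with $\gamma=\pi$ at time $t_0$, use the coordinate $y=\psi-\theta-\pi$, on the branch that vanishes at that point. The closed loop becomes
\[
\dot x=f_1,\qquad \dot y=f_2+\sigma q,\qquad \sigma\in\{-1,1\},\quad \sigma y=|y|.
\]
Here $f_1$, $f_2$ and $q=k_\theta B\ge0$ are bounded, measurable in $t$ and continuous in $(x,y)$.

Split a short interval $[t_0,t_1]$ into $n$ equal parts. On each part, solve the equations with $\sigma$ frozen at a value $\sigma_n$ allowed at the left endpoint. By convexity, the increment of $|y_n|$ over each part is at least $\sigma_n$ times the increment of $y_n$. Hence
\[
|y_n(t_1)|\ \ge\ \int_{t_0}^{t_1}(\sigma_nf_2+q)\,dt .
\]
Along a subsequence, $(x_n,y_n)\to(x,y)$ uniformly and $\sigma_n\to\sigma$ weakly in $L^2$, with $|\sigma|\le1$. The coefficients converge in $L^2$ by dominated convergence, so the two differential equations and this inequality pass to the limit. Almost everywhere, $\sigma=\sgn y$ on $\{y\ne0\}$ and $\dot y=0$ on $\{y=0\}$. Therefore
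\[
|y(t_1)|=\int_{t_0}^{t_1}\sigma\dot y\,dt=\int_{t_0}^{t_1}(\sigma f_2+\sigma^2q)\,dt .
\]
Comparing the two displays gives $\int(1-\sigma^2)q\,dt\le0$. Thus $|\sigma|=1$ almost everywhere on $\{q>0\}$. Where $q=0$ the value of $\sigma$ has no effect, so $(x,y)$ is a solution.

\end{document}
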